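# A Sharp Threshold for the Existence of Stable Laplacian Graph Filters under Extensive Edge Rewiring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low pass filters of the unnormalized Laplacian can withstand the rewiring of a constant fraction of the edges of a stochastic block model, provided that the communities occupy the lowest graph frequencies. This requires a mean degree $d$ above a constant multiple of $\log n$. We ask how sparse the graph can be before every stable filter, low pass or not, is reduced to a constant gain. For two blocks and filters of order polynomial in $d$, the answer is a sharp threshold
$$d_*=\frac{\log n}{c_\theta\,\log_2\log\log n},$$
where $c_\theta$ is an explicit function of the fraction of edges between the blocks. Below $d_*$, every stable filter is asymptotically a multiple of the identity. Above $d_*$, an explicit band pass filter converges in spectral norm to the projector onto the community signal, except for a set of mean degrees of vanishing density. Exceptional mean degrees do exist. The triple logarithm comes from the approximation of real numbers by sums of unit fractions.

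## 1. Introduction

Graph filters are the linear layers of graph convolutional networks, and their stability is a standard explanation of why a trained network keeps working when the graph changes. Stability alone is easy to achieve, since a constant gain is perfectly stable. A useful filter must also treat some signals differently from others. For small perturbations, the tension between these requirements was studied in [1].

Nguyen, He and Wai [2] considered much larger perturbations, which rewire a constant fraction of the edges of a stochastic block model while keeping its communities. Their bound covers the unnormalized Laplacian. It applies to low pass filters whose cutoff separates the community frequencies from all others. In a sparse graph, however, nodes of low degree create frequencies below the community frequency, and no such cutoff exists. This leads to our question: *how sparse can the graph be before no Laplacian filter, other than a constant gain, is stable under rewiring?*

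One might expect the answer to be the point at which the community frequency enters the range of the degrees. It is not, because degrees are integers. The competing frequencies come from small clusters of nodes of unusual degree. Up to a common shift, they are close to eigenvalues of small integer matrices, and these leave gaps in which a narrow pass band fits. As the graph gets sparser, larger clusters appear. A star with $m$ leaves can move a frequency by a sum of $m$ unit fractions, and such sums approximate any target to precision about $2^{-2^m}$. The gaps close when $m$ reaches $\log_2\log d$. Our contributions are:

- We show that any stable filter is asymptotically a constant gain plus a block averaging operator (Lemma 1).
- We find the threshold, including its constant, at which the averaging part is forced to vanish (Theorem 1).
- For mean degrees proportional to $\log n$, we isolate the community signal with a stable filter for almost all $n$, with no spectral gap condition on the parameters (Corollary 1).

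**Related Works.** The stability bounds in [1, 3] grow with the size of the perturbation, and [4] treats the normalized Laplacian of random graphs. For the unnormalized Laplacian, the classical consistency theory requires the informative eigenvalues to lie outside the range of the degrees [5]. The block model results of [6], on which [2] relies, require $c_\theta d>(1+\varepsilon)\log n$ in our notation.

The closest spectral result is due to Ducatez and Rivier [7]. For Erdős–Rényi graphs with $d\asymp\log n$, they match the low Laplacian eigenvalues $\lambda$ with those of bounded trees of low degree nodes, up to an error $O((1+\lambda)/d)$. Our reduction to clusters in Section 3.1 follows the same idea, but needs an error $o(1)$ at $\lambda\asymp d$ and clusters of unbounded size. Chen, Jiang and Wu [8] proved that sums of $m$ unit fractions form a set of Minkowski dimension $1-2^{-m}$. Lemma 4 is a matrix version of their covering argument, and Lemma 5 uses the Fibonacci–Sylvester greedy algorithm.

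**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\log$ for the natural logarithm. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$. Inequalities are claimed for large $n$, and implied constants depend only on the fixed parameters. Eigenvalues are counted with multiplicity.

## 2. Preliminaries

**Stochastic Block Model.** Fix $\theta\in(0,1)$, and let $d=d_n\to\infty$ with $d=O(\log n)$. The graph $\mathcal G$ has two blocks of $n/2$ nodes. Pairs are joined independently, with probability $(2-\theta)d/n$ within a block and $\theta d/n$ across blocks. Let $A$ be the adjacency matrix, $D$ the degree matrix and $L=D-A$.

Put $w=\mathbf 1/\sqrt n$. The *community signal* $u$ equals $1/\sqrt n$ on one block and $-1/\sqrt n$ on the other. Off the diagonal, $\mathbb EA$ agrees with
$$P=d\,ww^\top+(1-\theta)d\,uu^\top .$$
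We use the quantities
$$c_\theta=1-\theta+\theta\log\theta>0,\qquad \kappa=\frac{\theta}{1-\theta},\qquad \lambda_*=\theta d-2\kappa,\qquad \tau=\theta d-\kappa .$$

**Edge Rewiring Scheme.** Fix $p_{\sf re}\in(0,1]$. The perturbed graph $\hat{\mathcal G}$, with Laplacian $\hat L$, is obtained by redrawing each pair $xy$ from the model, independently, with a given probability $\rho_{xy}\in[p_{\sf re},1]$. Thus $\hat{\mathcal G}$ has the same law as $\mathcal G$. The scheme of [2], with independent deletions, is the case $\rho_{xy}=p_{\sf re}/(1-(1-p_{\sf re})P_{xy})$.

**Graph Filters and Their Stability.** A *filter* is a sequence of deterministic real polynomials $h=h_n$ of degree at most $d^{C_0}$, for some constant $C_0$. The coefficients are arbitrary and may depend on $n$, $d$ and $\theta$. When $d\ge\sqrt{\log n}$, this allows every polylogarithmic order.

**Definition 1.** A filter is *stable* if the graph filter distance $\|h(L)-h(\hat L)\|$ tends to zero in probability. It is *trivial* if $\|h(L)-c_nI\|\to0$ in probability for some numbers $c_n$.

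## 3. Main results

Let $d_*=\log n/(c_\theta\log_2\log\log n)$, and define the band pass filter
$$h_{\sf BP}(\lambda)=\Big(1-\frac{(\lambda-\lambda_*)^2}{d^{2.2}}\Big)^{\lceil d^{2.4}\rceil}.$$

**Theorem 1.** *Fix $\varepsilon\in(0,1)$.*

**(a)** *If $d\le(1-\varepsilon)d_*$, then every stable filter is trivial.*

**(b)** *There are sets $X_n\subset\mathbb R$ of period $1/\theta$, whose measure in one period tends to zero, with the following property. If $d\ge(1+\varepsilon)d_*$ and $d\notin X_n$, then w.h.p.*
$$\|h_{\sf BP}(L)-uu^\top\|=O(d^{-1/4}).\tag{1}$$
*In particular, $h_{\sf BP}$ is stable and is not trivial.*

**(c)** *If $d_*\le d=o(\log n)$ and $\tau+d^{-1/8}$ is an integer, then every stable filter is trivial.*

The integrality condition in (c) has a solution $d$ in every interval of length $2/\theta$ in that range. Hence the exceptional set in (b) cannot be removed, and the existence of a nontrivial stable filter is not monotone in $d$.

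We prove (b) in Section 3.1, and (a) and (c) in Section 3.2. We first determine what a stable filter can compute.

**Lemma 1.** *If $h$ is stable, there are deterministic numbers $c_0,c_1,c_2$, depending on $n$, and $\epsilon_n\to0$ such that w.h.p.*
$$\|h(L)-c_0I-c_1ww^\top-c_2uu^\top\|\le\epsilon_n.\tag{2}$$
*On this event, $|h(\lambda)-c_0|\le\epsilon_n$ for all but at most two eigenvalues $\lambda$ of $L$.*

*Proof.* Let $N=\lceil1/p_{\sf re}\rceil$, and give each pair an independent uniform label $U_{xy}\in\mathbb R/\mathbb Z$. Put $\mathcal G_0=\mathcal G$. For $j=1,\dots,N$, obtain $\mathcal G_j$ from $\mathcal G_{j-1}$ by redrawing the pairs with $U_{xy}\in[j/N,\,j/N+\rho_{xy})$.

Given the labels, each $\mathcal G_j$ has the law of $\mathcal G$, so it is independent of the labels. Therefore $(\mathcal G_{j-1},\mathcal G_j)$ has the law of $(\mathcal G,\hat{\mathcal G})$. Every pair is redrawn at least once, so $\mathcal G_N$ is independent of $\mathcal G_0$. By the triangle inequality, the filter distance between two independent graphs tends to zero in probability. Fixing a suitable value of the second graph gives a deterministic matrix $M$ and $\epsilon\to0$ with
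$$\mathbb P(\|h(L)-M\|>\epsilon)\le\epsilon .$$

Let $\Pi$ be a permutation matrix that preserves or swaps the blocks. Since $\Pi h(L)\Pi^\top$ has the law of $h(L)$, the same bound holds with $\Pi M\Pi^\top$ in place of $M$. For $\epsilon<1/2$ the two good events intersect, so $\|\Pi M\Pi^\top-M\|\le2\epsilon$.

The average of $\Pi M\Pi^\top$ over all such $\Pi$ is constant on the diagonal, on pairs within a block, and on pairs across blocks. It is thus a combination of $I$, $ww^\top$ and $uu^\top$, and (2) holds with $\epsilon_n=3\epsilon$. Finally, (2) puts $h(L)-c_0I$ within $\epsilon_n$ of a matrix of rank at most two, so its third singular value is at most $\epsilon_n$. ∎

### 3.1. Stability above the Threshold

Throughout this subsection $d\ge d_*$, so $\log n=d^{1+o(1)}$. Fix $\gamma>0$, and let $m=m_n$ be an integer with
$$1\le m\le\log d,\qquad (m+1)\,c_\theta d\ge(1+\gamma)\log n.\tag{3}$$
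The nodes that can compete with the community frequency form the set
$$B=\{x:\ |\deg x-\theta d|\le d^{0.9}\}.$$
Write $W=A-P$.

**Lemma 2.** *The following hold w.h.p.*

1. *All degrees are $O(\log n)$, and $\|W\|=O(\sqrt{\log n})$.*
2. *At most $nd^{-100}$ nodes $x$ have $|\deg x-d|>d^{0.55}$.*
3. *Each node has at most $\sqrt d$ neighbors $y$ with $|\deg y-d|>d^{0.8}$.*
4. *No subtree of $\mathcal G$ with at most $2m+3$ nodes contains $m+1$ nodes of $B$.*
5. *Any two nodes have at most two common neighbors.*

*Proof.* The degree bound and item 2 follow from Chernoff's and Markov's inequalities. For the norm we use [9, Theorem 5.2]: if edges are independent with probabilities at most $\Delta/n$, where $\Delta\ge\log n$, then $\|A-\mathbb EA\|=O(\sqrt\Delta)$ w.h.p. We take $\Delta=O(\log n)$ and note that $\|\mathbb EA-P\|\le2d/n$.

For items 3 and 4, fix a set of $t\le d$ nodes. Their numbers of neighbors outside the set are independent of each other and of the edges inside it. Each is a sum of independent Bernoulli variables with mean $d-o(1)$, and differs from the degree by at most $t$.

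A union bound over stars with $k=\lceil\sqrt d\rceil$ leaves therefore shows that item 3 fails with probability at most
$$n(2d)^k e^{-\Omega(kd^{0.6})}=n\,e^{-\Omega(d^{1.1})}=o(1).$$

The expected number of subtrees with $t$ nodes is at most $\binom nt t^{t-2}(2d/n)^{t-1}\le n(2ed)^t$. Each has at most $2^t$ subsets of size $m+1$. By Chernoff's inequality, an outside count is at most $\theta d+d^{0.9}$ with probability at most $e^{-(c_\theta-o(1))d}$. By (3), item 4 fails with probability at most
$$(2m+3)\,n\,(4ed)^{2m+3}e^{-(m+1)(c_\theta-o(1))d}\le n^{-\gamma+o(1)}.$$

Item 5 fails with probability at most $n^5(2d/n)^6=o(1)$. ∎

Next we locate the community frequency to precision $o(1)$.

**Lemma 3.** *W.h.p. there is a vector $\psi$ with $\|\psi-u\|=O(d^{-0.45})$ and $\|(L-\lambda_*)\psi\|=O(d^{-0.35})$.*

*Proof.* Put $\mu=(1-\theta)d$ and $V=(D-dI)-W$, so that $L-\theta dI=(\mu I-P)+V$. The matrix $\mu I-P$ annihilates $u$ and equals $\mu I$ on $\{u,w\}^\perp$. Also $Vw=0$. Define
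$$v_1=(I-uu^\top)Vu,\qquad v_2=(I-uu^\top)Vv_1,\qquad \psi=u-\frac{v_1}{\mu}+\frac{v_2}{\mu^2}.$$
Both $v_1$ and $v_2$ are orthogonal to $u$ and $w$, and $u^\top Vv_1=\|v_1\|^2$. Expanding gives
$$(L-\theta d)\psi=\Big(u^\top Vu-\frac{\|v_1\|^2}{\mu}\Big)u+\frac{Vv_2}{\mu^2}.\tag{4}$$

The absolute row sums of $V$ are at most $d^2$. Hence all entries of $u,v_1,v_2$ are at most $d^5/\sqrt n$ in absolute value. For any vector $y$ with this property, items 1 and 2 of Lemma 2 give
$$\|Vy\|\le2d^{0.55}\|y\|+d^{-40}.$$
Thus $\|v_1\|=O(d^{0.55})$, $\|v_2\|=O(d^{1.1})$ and $\|Vv_2\|=O(d^{1.65})$. This proves the first claim.

Let $o_x$ be the number of neighbors of $x$ in the other block. Then
$$[Vu]_x=[(L-\theta d)u]_x=2(o_x-\theta d/2)\,u_x.\tag{5}$$
Within each block the $o_x$ are independent ${\rm Bin}(n/2,\theta d/n)$ variables. By Chebyshev's inequality, w.h.p. $u^\top Vu=O(n^{-1/3})$ and $\|v_1\|^2=2\theta d+O(n^{-1/3})$. The coefficient of $u$ in (4) is therefore $-2\kappa+O(n^{-1/3})$. So $(L-\lambda_*)\psi$ equals $2\kappa(\psi-u)$ plus a vector of norm $O(d^{-0.35})$. ∎

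Let $\Sigma_m$ be the set of eigenvalues of all symmetric matrices of size at most $m$ with integer diagonal and off-diagonal entries in $\{0,-1\}$. This set has period one, and $\Sigma_1=\mathbb Z$. Put $\delta=(\log n)^{-1/20}=d^{-0.05+o(1)}$.

**Proposition 1.** *If (3) holds and ${\rm dist}(\tau,\Sigma_m)\ge2\delta$, then (1) holds w.h.p.*

*Proof.* We work on the events of Lemmas 2 and 3. Let $|E-\lambda_*|\le\delta$. We first show that $D-W-E$ is invertible.

Let $B'$ be the complement of $B$. The diagonal matrix $Y=(D_{B'B'}-E)^{-1}$ has norm at most $2d^{-0.9}$. Since $\|W\|\le d^{0.5+o(1)}$, the $B'\times B'$ block of $D-W-E$ is invertible, with inverse $Y+O(\|Y\|^2\|W\|)$. If $B$ is empty we are done. Otherwise, the Schur complement is
$$S=D_{BB}-E-W_{BB}-W_{BB'}YW_{B'B}+O(d^{-0.3+o(1)}).$$
By item 2 of Lemma 2, the rows of $P$ indexed by $B$ have Frobenius norm at most $2d\sqrt{|B|/n}\le2d^{-49}$. So we may replace $W$ by $A$ in this formula.

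The diagonal entry of $A_{BB'}YA_{B'B}$ at $x\in B$ is the sum of $1/(\deg y-E)$ over the neighbors $y\in B'$ of $x$. By item 3, there are $\theta d+O(d^{0.9})$ terms equal to $(1+O(d^{-0.2}))/((1-\theta)d)$, and at most $\sqrt d$ further terms of size $O(d^{-0.9})$. The entry is therefore $\kappa+O(d^{-0.1})$.

By item 4, at most $m$ nodes of $B$ lie within distance two of $x$. By item 5, the off-diagonal entries in row $x$ then have absolute sum at most $4md^{-0.9}$. Hence, in spectral norm,
$$S=(D_{BB}-A_{BB})-(E+\kappa)I+O(d^{-0.1}).$$
By item 4, the components of the graph induced on $B$ have at most $m$ nodes. So the eigenvalues of $D_{BB}-A_{BB}$ lie in $\Sigma_m$. Since $|E+\kappa-\tau|\le\delta$, they are at distance at least $\delta\gg d^{-0.1}$ from $E+\kappa$. Thus $S$ is invertible, and so is $D-W-E$.

It follows that $\|(D-W-\lambda_*)\phi\|>\delta\|\phi\|$ for all $\phi\ne0$. Suppose that $L$ had two eigenvalues in $[\lambda_*-\delta,\lambda_*+\delta]$. Their eigenvectors are orthogonal to $w$, and some nonzero combination $\phi$ of them is also orthogonal to $u$. Then $P\phi=0$, so $(D-W)\phi=L\phi$, which contradicts the last inequality.

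By Lemma 3, $L$ therefore has exactly one eigenvalue in this window, at distance $O(d^{-0.35})$ from $\lambda_*$. Let $v$ be its unit eigenvector. The component of $\psi$ orthogonal to $v$ has norm $O(d^{-0.35}/\delta)$, so $\|vv^\top-uu^\top\|=O(d^{-1/4})$. At this eigenvalue, $h_{\sf BP}=1-O(d^{-0.5})$. Every other eigenvalue satisfies $\delta\le|\lambda-\lambda_*|\le d^{1.1}$, and there $0\le h_{\sf BP}\le\exp(-d^{0.2}\delta^2)$. This proves (1). ∎

It remains to show that most values of $\tau$ are far from $\Sigma_m$.

**Lemma 4.** *For $m\ge1$ and $0<\omega\le1$, the set $\{z\in[0,1]:{\rm dist}(z,\Sigma_m)<\omega\}$ has measure at most $e^{4m^2}\omega^{2^{-m}}$.*

*Proof.* Put $K=\omega^{-2^{-m}}$. We may assume $K\ge2(m+2)$, since otherwise the bound exceeds one. Let $t_j=K^{2^{j-1}}$, so that $t_1\cdots t_j=t_{j+1}/K$ and $t_{m+1}=1/\omega$.

Let $z\in[0,1]$ be within $\omega$ of an eigenvalue $\lambda\in[-1,2]$ of a matrix $M$ as in the definition of $\Sigma_m$. Order the diagonal of $M$ by increasing absolute value. Let $j\ge0$ be the largest index such that $|M_{ii}|\le t_i$ for all $i\le j$. Let $M'$ be the leading $j\times j$ block and $M''$ the remaining diagonal block.

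If $M''$ is nonempty, its diagonal entries exceed $t_{j+1}$ in absolute value, so
$$\|(M''-\lambda)^{-1}\|\le\frac1{t_{j+1}-m-2}\le\frac2{t_{j+1}}.$$
The off-diagonal block of $M$ has norm at most $m$. An eigenvector $(y',y'')$ for $\lambda$ thus satisfies
$$\|y''\|\le\frac{2m}{t_{j+1}}\|y'\|,\qquad \|(M'-\lambda)y'\|\le\frac{2m^2}{t_{j+1}}\|y'\|.$$
In particular $y'\ne0$ and $j\ge1$. Whether or not $M''$ is empty, $z$ is within $3m^2/t_{j+1}$ of an eigenvalue of $M'$.

For each $j\le m$, the number of possible matrices $M'$ is at most $2^{m^2}\prod_{i\le j}(2t_i+1)\le2^{m^2}3^mt_{j+1}/K$. Each has at most $m$ eigenvalues. The total measure is at most $6m^43^m2^{m^2}/K\le e^{4m^2}/K$. ∎

*Proof of Theorem 1(b).* Take $m=\lfloor(1-\varepsilon/3)\log_2\log\log n\rfloor$. Then (3) holds with $\gamma=\varepsilon/3$. Let
$$X_n=\{d:\ {\rm dist}(\theta d-\kappa,\Sigma_m)<2\delta\}.$$
Since $2^m\le(\log\log n)^{1-\varepsilon/3}$, Lemma 4 bounds the density of $X_n$ by
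$$2\exp\Big(4m^2-\tfrac1{20}(\log\log n)^{\varepsilon/3}\Big)=o(1).$$
Proposition 1 gives (1). The same estimate holds for $\hat L$, which gives stability. The filter is not trivial, because $uu^\top$ is at distance at least $1/2$ from every multiple of $I$. ∎

### 3.2. Instability below the Threshold

We now show that, below $d_*$, every frequency near $\theta d$ is reproduced very accurately by some small tree in $\mathcal G$. We first construct the tree and then find it in the graph.

Let $\mathcal T_R$ be a Galton–Watson tree with ${\rm Poisson}(d)$ offspring, cut at depth $R+1$. Call a rooted tree of depth at most $R+1$ *$(E,C)$-resonant* if every node has at most $2d$ children and some vector $\phi\ne0$, supported on depths at most $R$, satisfies
$$\|(L_{\rm tree}-E)\phi\|\le d^{-C}\|\phi\|.$$

**Lemma 5.** *For each $C\ge1$ there is a constant $R$ such that, uniformly for $|E-\theta d|\le d^{2/3}$,*
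$$\mathbb P\big(\mathcal T_R\text{ is }(E,C)\text{-resonant}\big)\ge e^{-(c_\theta+o(1))\nu d},\qquad \nu=\log_2\log d+O(1).$$
*If some integer $k$ satisfies $\tfrac12d^{-1/8}\le k-E-\kappa\le2d^{-1/8}$, one may take $\nu=O(1)$.*

*Proof.* Put $\ell_0=\lceil2C\rceil$ and $R=3\ell_0+4$. Give each word $x$ of length at most $R$ over $\{1,\dots,\lfloor2d\rfloor\}$ an independent ${\rm Poisson}(d)$ variable $\xi_x$. When all these variables are at most $2d$, they define $\mathcal T_R$: the root is the empty word, and the children of $x$ are $x1,\dots,x\xi_x$.

We single out a deterministic *skeleton* of $\nu$ words, always using the first available child labels. It consists of the root and of paths hanging from it, called *legs*. Each leg has at most $\ell_0+1$ nodes, and the legs are listed in Steps 2 and 3. All other words are *ordinary*.

With probability $1-o(1)$, every ordinary word has $|\xi_x-d|\le d^{2/3}$. Condition on any such values. We will prescribe values $\xi_x=(\theta+o(1))d$ on the skeleton that make the tree resonant. By Stirling's formula, each prescribed value has probability $e^{-(c_\theta+o(1))d}$, so this proves the lemma.

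*Step 1: the tree recursion.* For nodes of depth at most $R$, define from the bottom up
$$F_x=\deg x-E-\sum_y\frac1{F_y},\tag{6}$$
where $y$ runs over the children of $x$ of depth at most $R$. By induction, $F_x=(1-\theta)d+O(d^{2/3})$ for ordinary $x$.

For a skeleton node with $\xi_x=k\in[\theta d/2,2d]$, let $f_x(k)$ be the right side of (6) with the skeleton children omitted from the sum. Then $f_x(k)=k-E+O(1)$ and $0<f_x(k+1)-f_x(k)<1$. Consequently,
$$\text{for every }|t|\le d^{0.9},\text{ some }k=\theta d+O(d^{0.9})\text{ has }f_x(k)\in[t,t+1].\tag{7}$$

The *output* of a leg is $g=1/F_x$, where $x$ is its top node. We say that a leg has *offset* $a$, *range* $r$ and *step* $s$ if, for every $z\in[0,r]$, its variables can be chosen by (7) so that all its nodes have $F\ge1/2$ and
$$0\le a+z-g\le s.$$

*Step 2: coarse legs.* Let $\eta=d^{-3/4}$, and consider a leg with one node. Given $z\in[0,1]$, put $\zeta=\eta+z$ and choose $F_x=f_x\in[1/\zeta,1/\zeta+1]$. Then $0\le\zeta-g\le\zeta^2/(1+\zeta)$. So for any $r\le1$ this leg has offset $\eta$, range $r$ and step
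$$\Phi(r)=\frac{(r+\eta)^2}{1+r+\eta}.$$
Use such legs with ranges $r_1=1$ and $r_{i+1}=\Phi(r_i)$, stopping when the step is at most $\eta$. We have $r_4=1/42+o(1)<1/8$, and $4r_{i+1}\le(4r_i)^2$ as long as $r_i\ge\eta$. Hence $\log_2\log d+O(1)$ legs suffice.

*Step 3: fine legs.* Let $Q=d^{1/4}$. By Step 2, a one-node leg has offset $\eta$, range $\eta$ and step $4\eta^2$. Its outputs $g$ and its targets $a+z$ lie in $[0,1/Q]$.

Suppose that a path has range $r$ and step $s$, with outputs and targets in $[0,1/Q]$. Add the skeleton node above it, and fix the variable of that node so that $f\in[Q+1,Q+2]$. The new output is $\chi(g)=1/(f-g)$. On $[0,1]$, the map $\chi$ takes values in $[0,1/Q]$ and has derivative between $1/(4Q^2)$ and $1/Q^2$. The longer path therefore has offset $\chi(a)$, range $r/(4Q^2)$ and step $s/Q^2$.

By induction, a leg with $\ell+1$ nodes has offset at most $1/Q$, range $\eta(4Q^2)^{-\ell}$ and step $4\eta^2Q^{-2\ell}$. We use one such leg for each $\ell=0,\dots,\ell_0$, which adds $O(1)$ nodes. Since $\eta=Q^{-3}$, the step of each is at most the range of the next. The last step is at most $d^{-C}/2$.

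*Step 4: tuning the root.* List the coarse legs and then the fine legs. Their offsets $a_i$ sum to $O(d^{-1/4})$. By (7), choose the root variable so that
$$z_0=f_{\rm root}-\sum_i a_i\in[0,1].$$
Set leg $i$ using $z=z_{i-1}$, and put $z_i=a_i+z_{i-1}-g_i$. Each $z_i$ is nonnegative and at most the step of leg $i$, so it lies in the range of the next leg. The last $z_i$ equals $f_{\rm root}-\sum_i g_i=F_{\rm root}$. Thus $0\le F_{\rm root}\le d^{-C}/2$.

Under the additional hypothesis of the lemma, give the root $k$ children instead. Then $f_{\rm root}=k-E-\kappa+O(d^{-1/3})$, so $z_0\in[0,3d^{-1/8}]$. Starting Step 2 from $r_1=3d^{-1/8}$ gives $r_4=O(1/d)\le\eta$. Three coarse legs suffice, and $\nu=O(1)$.

*Step 5: the vector.* Put $\phi_{\rm root}=1$ and $\phi_y=\phi_{{\rm parent}(y)}/F_y$ at depths $1,\dots,R$. By (6), the vector $(L_{\rm tree}-E)\phi$ equals $F_{\rm root}$ at the root and vanishes at depths $1,\dots,R$. At a node $y$ of depth $R+1$ it equals $-\phi_{{\rm parent}(y)}$.

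A path down from the root meets at most $\ell_0+1$ further skeleton nodes. So $\phi=O(d^{\ell_0+1-R})$ at depth $R$. The squared norm of the entries at depth $R+1$ is at most
$$(2d)^{R+1}\,O(d^{2\ell_0+2-2R})=O(d^{-\ell_0-1})=o(d^{-2C}).$$
Since $\|\phi\|\ge1$, the tree is resonant. ∎

**Lemma 6.** *Fix $R\ge0$ and $\gamma\in(0,1)$. Let $\mathcal F$ be a family of rooted trees with at most $2d$ children per node, such that $\mathbb P(\mathcal T_R\in\mathcal F)\ge n^{-1+\gamma}$. With probability at least $1-\exp(-n^{\gamma/3})$, the graph $\mathcal G$ contains at least $n^{\gamma/3}$ disjoint copies of trees in $\mathcal F$ whose nodes of depth at most $R$ have no other edges in $\mathcal G$.*

*Proof.* Run $\lceil n^{1-\gamma/2}\rceil$ breadth-first searches in succession, each from a node not seen before. A search examines its nodes of depth at most $R$. To examine a node, reveal its unrevealed pairs one at a time. Abandon the search as soon as this finds an edge to a node already seen, or finds more than $2d$ neighbors.

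Completed searches give disjoint trees whose examined nodes have no other edges. In total, at most $n^{1-0.4\gamma}$ nodes are seen.

When a node is examined, all its pairs with unseen nodes are unrevealed, and each block has at least $n/2-n^{1-0.4\gamma}$ unseen nodes. Let $p=(2-\theta)d/n$ and $q=\theta d/n$. Given the past, the probability of finding exactly $k\le2d$ new neighbors, all unseen, is at least
$$\frac{\big((n/2-n^{1-0.4\gamma}-k)(p+q)\big)^k}{k!}(1-p)^{n/2}(1-q)^{n/2}\ \ge\ (1-n^{-\gamma/3})\,\frac{e^{-d}d^k}{k!}.$$
A search examines $d^{O(1)}$ nodes. It therefore produces a tree in $\mathcal F$ with conditional probability at least $n^{-1+\gamma}/2$. The number of successes dominates a binomial variable of mean at least $n^{\gamma/2}/2$, and Chernoff's inequality completes the proof. ∎

*Proof of Theorem 1(a) and (c).* Let $h$ be stable, of degree at most $d^{C_0}$, and put $C=2C_0+1$. Take $c_0,c_1,c_2,\epsilon_n$ from Lemma 1. We must show that $c_1,c_2\to0$. Define
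$$J=[\theta d-d^{2/3},\,\theta d+d^{2/3}]\ \text{ in case (a)},\qquad J=[\lambda_*-d^{-1/4},\,\lambda_*+d^{-1/4}]\ \text{ in case (c)}.$$
In case (a), $c_\theta d\log_2\log d\le(1-\varepsilon)\log n$. In case (c), the integer $k=\tau+d^{-1/8}$ satisfies the additional hypothesis of Lemma 5 for every $E\in J$, and $d=o(\log n)$. In both cases, $\mathcal T_R$ is $(E,C)$-resonant with probability at least $n^{-1+\varepsilon/2}$ for all $E\in J$.

Apply Lemma 6 at each point $E$ of a grid of spacing $d^{-C}$ in $J$. By a union bound, w.h.p. each grid point has three disjoint resonant trees. Their vectors $\phi$ have disjoint supports, and so do the vectors $(L-E)\phi$. Hence $\|(L-E)\phi\|\le d^{-C}\|\phi\|$ on a three-dimensional space, and $L$ has three eigenvalues within $d^{-C}$ of $E$. By Lemma 1, one of them satisfies $|h(\lambda)-c_0|\le\epsilon_n$.

Thus every point of $J$ is within $3d^{-C}$ of a point of $J$ at which $|h-c_0|\le\epsilon_n$. Let $H=\max_J|h-c_0|$. Markov's inequality for polynomials gives $|h'|\le2d^{2C_0}H/|J|$ on $J$. Therefore
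$$H\le\epsilon_n+\frac{6H}{d\,|J|}\le\epsilon_n+\frac H2,$$
and so $H\le2\epsilon_n$.

Let $\Pi_J$ be the spectral projector of $L$ onto $J$. We claim that $\|u-\Pi_Ju\|\to0$ in probability. In case (a), this follows from (5), which holds for every $d$ and gives $\mathbb E\|(L-\theta d)u\|^2\le2d=o(d^{4/3})$. In case (c), it follows from Lemma 3. Applying the matrix in (2) to $u$ and projecting, we obtain
$$|c_2|\,\|\Pi_Ju\|\le\|\Pi_J(h(L)-c_0)u\|+\epsilon_n\le3\epsilon_n.$$
Hence $c_2\to0$.

Finally, $e^{-d}=n^{-o(1)}$, so Lemma 6 with $R=0$ gives three isolated nodes w.h.p. Zero is then an eigenvalue of multiplicity at least three, and $|h(0)-c_0|\le\epsilon_n$. Since $h(L)w=h(0)w$, (2) also gives $|h(0)-c_0-c_1|\le\epsilon_n$. Hence $c_1\to0$. ∎

**Remark 1.** The polynomial form of $h$ was used only in Markov's inequality. Parts (a) and (c) therefore also hold for every frequency response with Lipschitz constant $d^{O(1)}$, since then $H\le\epsilon_n+o(1)$ directly for large $C$.

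## 4. Graphs of logarithmic degree

We close with the regime of [2, 6]. Let the edge probabilities be $\alpha\log n/n$ within blocks and $\beta\log n/n$ across blocks. Then $\theta=2\beta/(\alpha+\beta)$ and $\tau=\beta\log n-\kappa$.

**Corollary 1.** *For every fixed $\alpha>\beta>0$, the estimate (1) holds w.h.p. as $n\to\infty$ through the even integers outside a set of logarithmic density zero.*

*Proof.* Condition (3) holds with a constant $m$. By Proposition 1, it suffices to exclude those $n$ with ${\rm dist}(\tau,\Sigma_m)<2\delta$.

Fix $\omega\in(0,1)$. For large excluded $n$, the number $\tau$ lies in the $\omega$-neighborhood $U$ of $\Sigma_m$, which has finitely many components in each period. Comparing a sum with an integral shows that $\{n:\beta\log n-\kappa\in U\}$ has logarithmic density equal to the measure of $U\cap[0,1]$. By Lemma 4, this tends to zero with $\omega$. ∎

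**Remark 2.** When $c_\theta d\le(1-\varepsilon)\log n$, the community frequency is far from the bottom of the spectrum. Choose $\theta'<\theta$ with $c_{\theta'}d\le(1-\varepsilon/2)\log n$. Lemma 6 with $R=0$ gives $n^{\Omega(1)}$ pairwise nonadjacent nodes of degree $\lfloor\theta'd\rfloor$. By the min-max principle, $L$ has $n^{\Omega(1)}$ eigenvalues that are at most $\theta'd$. By Lemma 1, a stable filter that suppresses the high frequencies must also suppress all but two of these low ones.

**Example.** Take $\alpha=5$ and $\beta=1$. Then $c_\theta d=(2-\log3)\log n\approx0.90\log n$, so the separation condition of [6] fails and Remark 2 applies. Still, (3) holds with $m=1$. Whenever $\log n-\tfrac12$ stays at least $2\delta$ away from the integers, the band pass filter centered at $\lambda_*=\log n-1$ is stable and converges to $uu^\top$.

**Conclusions.** Nontrivial Laplacian filters that withstand extensive rewiring exist for almost all mean degrees above $\log n/(c_\theta\log_2\log\log n)$, and for none below it. This limit concerns filters of $L$ in spectral norm, since the communities themselves remain detectable at constant mean degree [10]. The results are asymptotic, and the band pass filter must be tuned to the model parameters. We leave open whether frequency responses with no bound on their order or Lipschitz constant can lower the threshold.
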